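# Which neighbor lists can a projection produce in high dimensional spaces?

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected nearest neighbor search selects a subset of the dimensions for each query and ranks the database within that subset. We ask how much of the ranking can be decided by this selection alone. Fix an ordered list of $k$ out of $n$ points in advance. Is there a subset of the $d$ dimensions in which these points, in this order, are the $k$ nearest neighbors?

We find the sharp asymptotic threshold for every $L_p$ distance with $p<\infty$. The data have bounded i.i.d. coordinates with an almost everywhere continuous density, and the query is independent of the data and has i.i.d. coordinates. For $k\to\infty$ the threshold is an explicit curve relating two loads: $(k/d)\ln(n/k)$, for choosing the points, and $(k/d)\ln k$, for ordering them. Below the curve almost every list can be produced from pure noise, and above it almost none can. For fixed $k$ the threshold is exponential in $d$, and we determine the exponent.

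**Keywords:** Projected Nearest Neighbor, Feature Selection, Ranking, Sharp Threshold

## 1 Introduction

When distances over all dimensions lose their contrast [2], it is natural to use only some of the dimensions. Hinneburg, Aggarwal and Keim [8] proposed choosing them separately for each query $q$. A quality criterion selects a set $S\subseteq\{1,\dots,d\}$, and the database $x_1,\dots,x_n$ is ranked by

$$dist_S(x_i,q)=\Big(\sum_{j\in S}|x_{ij}-q_j|^p\Big)^{1/p}.\tag{1}$$

Their definition leaves the criterion open, and they recommend adapting it to the application. The idea has since been developed as subspace nearest neighbor search [9].

Every projection is optimal for some criterion. The definition therefore restricts the answer only by requiring that *some* projection produce it. In this paper we ask how strong that restriction is. Suppose that a search reproduces the ranking a user expected. Could a suitable projection have done so on data without any structure? To our knowledge this question has not been studied.

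There are $2^d$ projections and $n(n-1)\cdots(n-k+1)$ lists, so counting gives an upper bound on the length of a list that can be prescribed. We show that for $k\to\infty$ this bound is sharp only when the cost of choosing the points is negligible. Otherwise two demands compete. To bring $k$ given points to the front, the projection has to favor dimensions in which they are close to the query. To put them in a given order, many projections have to remain available. Our main result, Theorem 2.1, gives the exact trade-off.

Related questions have been asked about other projections. Cover [4] counted the orderings induced by arbitrary linear functionals. Bickel, Kur and Nadler [3] showed that suitable linear projections of high dimensional noise imitate prescribed distributions. Sao [16] determined how much of a neighbor ranking survives one random projection. Exponential thresholds like that of our Theorem 2.2 are known for random convex hulls [5].

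The closest work concerns the two ends of our curve. If the order is ignored, the problem resembles storing sparse labels in a perceptron with weights 0 and 1. Gutfreund and Stein [7] predicted a capacity of about $0.29$ bits per weight for that model (see also [6]). This matches the end point $0.2025$ of our curve, and we claim no novelty for that constant. Rigorous asymptotics for the binary perceptron with large margin are given by Li, Schramm and Zhou [13].

If only the order matters, the problem is one of placing subset sums in small boxes. Turner, Meka and Rigollet [19] found the sharp scale for balancing Gaussian vectors around the origin. The bound of [1] for general targets needs a number of vectors at least quadratic in their dimension. None of these results gives the curve between the two ends, where both constraints are active.

Our proof borrows two ideas. Linear programming followed by discrepancy rounding was used for the perceptron in [13]. Adding one random constraint at a time goes back to Talagrand [18] and was developed in [20, 15]. We need a version for constraints that keep only about a fraction $1/k$ of the solutions, and it must be accurate in the exponent. Lemma 4.4 provides it.

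## 2 Neighbor Lists in high-dimensional Projections

### 2.1 Definition

Fix $0<p<\infty$. The coordinates $x_{ij}$ are drawn independently from a distribution $\mathcal F$ on $[0,1]$ whose density is continuous almost everywhere. The query coordinates $q_j$ are drawn, independently of each other and of the data, from an arbitrary distribution $\nu$ on $[0,1]$. This includes the origin, which is the query used in the theory of [8], and the case $\nu=\mathcal F$.

| Symbol | Meaning |
|---|---|
| $\sigma(t)^2$ | Variance of $\lvert X-t\rvert^p$ for $X\sim\mathcal F$ |
| $\sigma_0$ | Minimum of the continuous positive function $\sigma$ on $[0,1]$ |
| $g_{ij}$ | $E_X\lvert X-q_j\rvert^p-\lvert x_{ij}-q_j\rvert^p$, a number in $[-1,1]$ |
| $s_i(S)$ | Score $\sum_{j\in S}g_{ij}$ of point $i$ in projection $S$ |
| $Q,Z,Y$ | Independent $Q\sim\nu$ and $Z\sim N(0,1)$, and $Y=\sigma(Q)Z$ |
| $\varphi,\Phi$ | Standard normal density and distribution function |
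| $H(x)$ | Entropy $-x\ln x-(1-x)\ln(1-x)$ |
| w.h.p. | With probability tending to 1 as $d\to\infty$ |

Table 1: Notation

The sum $s_i(S)+dist_S(x_i,q)^p$ does not depend on $i$, so nearer points have higher scores.

**Definition 2.1 (Producible List)** *The list $(x_1,\dots,x_k)$ is **producible** if some nonempty $S$ satisfies*
$$s_1(S)>\dots>s_k(S)>s_i(S)\quad\text{for all } i>k.$$

By symmetry, the probability of this event is the expected fraction of all lists of length $k$ that are producible.

**Definition 2.2 (Capacity Curve)** *A **selection rule** is a measurable function $f=f(Q,Y)$ with values in $[0,1]$. Put*
$$\mu(f)=E[Yf],\qquad v(f)=E[\sigma(Q)^2f],\qquad h(f)=E[H(f)].$$
*The rule is **feasible** for $a\ge0$ if $\mu(f)\ge\sqrt{2a\,v(f)}$, and **strictly feasible** if the inequality is strict. Define*
$$\Psi(a)=\sup\{h(f): f\text{ feasible for }a\},\qquad \kappa=\sup_{v(f)>0}\frac{\mu(f)_+^2}{2v(f)}.$$

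One should think of $f$ as the probability of keeping a dimension. Then $\mu$ measures the advantage gained by the listed points, $v$ the fluctuation of the other points, and $h$ the freedom that remains.

### 2.2 Sharp Thresholds

**Theorem 2.1** *Let $n\ge k\to\infty$ as $d\to\infty$, and suppose that*
$$\frac kd\ln\frac nk\to a<\infty,\qquad \frac kd\ln k\to b<\infty.$$

*(i) If $b<\Psi(a)$, the list is producible w.h.p. Moreover, for some constant $\Delta>0$, the projection can be chosen so that $s_1(S)-s_k(S)=o(\sqrt d)$ and $s_k(S)-s_i(S)\ge\Delta d/\sqrt k$ for all $i>k$.*

*(ii) If $b>\Psi(a)$ or $a>\kappa$, then w.h.p. the list is not producible.*

**Proof:** see Appendix. ■

The next theorem treats lists of fixed length, including the single nearest neighbor. Let $\Lambda_t(\theta)=\ln E[e^{\theta g_{11}}\mid q_1=t]$ and $\bar g_j=\frac1k\sum_{i\le k}g_{ij}$.

**Theorem 2.2** *Let $k$ be fixed, let $(\ln n)/d\to\beta<\infty$, and put*
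$$\beta_k=\sup_{\theta\ge0}E\big[(\theta\bar g_1-\Lambda_{q_1}(\theta))_+\big].$$
*Then $0<\beta_k\le1/(ek)$. If $\beta<\beta_k$, the list is producible w.h.p. If $\beta>\beta_k$, then w.h.p. it is not.*

**Proof:** see Appendix. ■

The following lemma describes the curve. Write $\mathcal L_u=uY-u^2\sigma(Q)^2/2$.

**Lemma 2.3**

*(i) $\Psi$ is nonincreasing and left-continuous, $\Psi(0)=\ln2$, and $\Psi(a)>0$ exactly when $a<\kappa$. If $0\le b<\Psi(a)$, some continuous strictly feasible rule has $h(f)>b$.*

*(ii) For $0<a<\kappa$,*
$$\Psi(a)=\sup_{u>0}\ \inf_{\lambda\ge0}\Big(E\ln(1+e^{\lambda\mathcal L_u})-\lambda a\Big)<\ln2-a.$$

*(iii) We have $\kappa\le\kappa_0:=\max_z\varphi(z)^2/(2\Phi(-z))\approx0.2025$, with equality exactly when $\sigma(Q)$ is almost surely constant.*

**Proof:** see Appendix. ■

The counting bound is $a+b\le\ln2$, so by (ii) it is attained only at $a=0$. The maximum in (iii) occurs at $\Phi(-z)\approx0.27$, which is Kelley's 27 percent rule from test construction [11].

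Table 2 specializes Theorem 2.1. Suppose that the ratio of $k$ to the entry converges. Then the list is producible w.h.p. if the limit is in $(0,1)$, and w.h.p. not producible if the limit exceeds 1.

| Database size | Critical list length |
|---|---|
| $n=k$ (the whole ranking) | $d/\log_2d$ |
| $n=d^{c+o(1)}$, $c>1$ | $\gamma_c\,d/\ln d$, where $\gamma_c=\sup\{\gamma:\gamma<\Psi((c-1)\gamma)\}$ |
| $\ln d\ll\ln n\ll d$ | $\kappa\,d/\ln n$ |

Table 2: Length of the lists that can be prescribed

## 3 Consequences for meaningful nearest neighbors

**1. Agreement with an expected ranking:** Suppose that a projection has been tuned to reproduce a ranking given independently of the coordinates. Below the curve, the existence of such a projection is no evidence of structure, since noise provides one too. Above the curve it is evidence against the noise model, however the projection was found.

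For a single neighbor, noise suffices up to very large databases. With uniform data and the query at the origin, numerically $\beta_1\approx0.271$ for $L_1$ and $\beta_1\approx0.308$ for $L_2$.

**2. The price of order:** Since $\Psi$ is left-continuous and $\Psi(\kappa)=0$, we have $\gamma_c<\kappa/(c-1)$. For databases of polynomial size, the ordering load therefore strictly lowers the threshold. For larger databases it has no first-order effect.

**3. Two peaks:** In [8] a projection is considered meaningful if its distance distribution has a near peak and a far peak. The projections of Theorem 2.1(i) place the prescribed points in a narrow near group. The gap behind this group is of order at least $d/\sqrt k$, while the score of an unlisted point in a fixed projection has standard deviation at most $\sqrt d$. Noise can thus display such a separation around almost any list below the curve. We do not claim that the particular criterion or search algorithm of [8] would select these projections.

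**4. The query:** At the origin $\sigma(Q)$ is constant and cancels from Definition 2.2. The curve is then the same for all $\mathcal F$ and $p$. If $\sigma(Q)$ is not constant, Lemma 2.3(iii) shows that the curve ends strictly earlier. For this question the position of the query matters.

## 4 Construction of the Projection

The construction in Figure 1 has two stages. The first builds exponentially many projections that bring the listed points to a common level, ahead of all other points. The second filters this family, one listed point at a time.

```
produce_list(f)
  split the dimensions into a main block J0 and small blocks J1, J2
  Omega := empty
  for each typical subset S0 of J0 under the rule f do
     add R1 in J1 to push back unlisted points that are too near
     add R2 in J2 to bring the listed points to a common level
     if both steps succeed, insert the union into Omega
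  for i := 1 to k do
     keep the members of Omega that put point i into its own slot
  return any member of Omega
```
Figure 1: Outline of the construction

The following lemmas are proved in the Appendix. In Lemmas 4.2 and 4.3, $k$ and $n$ are as in Theorem 2.1. In particular $k=O(d/\ln d)$ and $\ln n=O(d/k)$.

The first lemma shows that a small block of dimensions can correct errors.

**Lemma 4.1** *Let $G$ be an $N\times m$ matrix with independent centered entries in $[-1,1]$, each of variance at least $\sigma_0^2/2$. There are $c,C>0$, depending only on $\sigma_0$, such that*
$$D^*=\sup_{\|T\|_2\le cm}\ \min_{R\subseteq\{1,\dots,m\}}\|G\mathbf 1_R-T\|_\infty$$
*satisfies (i) $E[D^*]\le C\sqrt{m\ln(2N)}$ and (ii) $P[D^*>C\sqrt N]\le C\sqrt{N/m}$.*

The two stages need separate sources of randomness. We obtain them by splitting a small Gaussian term off the data. Put $r=(\ln d)^{-3/4}$.

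**Lemma 4.2** *Fix $\eta>0$. At a cost of $o(1)$ in total variation, the entries $g_{ij}$ with $i\le k$ can be replaced by*
$$\tilde g_{ij}+rB_{ij}\xi_{ij}.$$
*Here the $\xi_{ij}$ are standard normal and independent of everything else, $B_{ij}\in\{0,1\}$, and $P[B_{ij}=0]\le\eta$. Given $q$, the pairs $(\tilde g_{ij},B_{ij})$ are independent of each other and of the other rows, with laws depending only on $q_j$ and $d$. Also $|\tilde g_{ij}|\le1$, and $\tilde g_{ij}$ has conditional mean $0$ and conditional variance $\sigma(q_j)^2-O(r^2)$.*

Write $\tilde s_i(S)=\sum_{j\in S}\tilde g_{ij}$. The next lemma is the first stage.

**Lemma 4.3** *Let $f$ be continuous and strictly feasible for $a$. There is $\Delta>0$ such that the following holds for every sufficiently small $\varepsilon>0$, with probability at least $1-2\varepsilon^{1/4}-o(1)$. There are a level $\ell$ and a family of at least $e^{(h(f)-3\varepsilon)d}$ sets $S$ with*
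$$|\tilde s_i(S)-\ell|\le C\sqrt k\quad(i\le k),\qquad s_i(S)\le\ell-\Delta d/\sqrt k\quad(i>k).$$

The last lemma drives the second stage. It applies to an arbitrary large family, so we need not know how earlier filtering steps have shaped it.

**Lemma 4.4** *Fix $\delta>0$. There is $C=C(\delta)$ such that the following holds for large $d$. Let $(z_\omega,F_\omega)_{\omega\in\Omega}$ be a finite family with $z_\omega\in\{0,1\}^d$ and $|F_\omega|\le A\sqrt d$, where $1\le A\le\sqrt{\ln d}$. Suppose that no vector occurs for more than a fraction $e^{-\delta d}$ of the indices. Let $1/d\le w\le1$, and let $\xi$ be standard normal in $\mathbb R^d$.*

*Then there is a function $u=u(\xi)$ with $E[u^2]\le1$ such that, with probability at least $1-d^{-2}$, at least a fraction $w\,e^{-C(A^2+u^2)}$ of the indices satisfy*
$$F_\omega+\langle z_\omega,\xi\rangle\in[0,w\sqrt d].$$

## 5 Conclusion

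We determined when an axis-parallel projection of i.i.d. data can produce a prescribed neighbor list. For growing lists, the threshold is a trade-off between moving the listed points forward and retaining enough projections to order them. It gives a baseline for judging any rule that selects dimensions per query.

The results are asymptotic and leave the boundary cases open. They concern a prescribed list, or equivalently almost all lists, rather than every list at once. The construction for growing $k$ takes exponential time, and we do not know which part of the region can be reached efficiently.

## Appendix

### Proof of Lemma 2.3

Write $\sigma=\sigma(Q)$ and $f_t=\mathbf 1\{Y>t\sigma^2\}$. As $t$ increases, $v(f_t)$ falls continuously from $E[\sigma^2]$ to $0$. If $v(f)=v(f_t)$, then
$$\mu(f_t)-\mu(f)=E[(Y-t\sigma^2)(f_t-f)]\ge0,\tag{2}$$
with equality only if $f=f_t$ almost surely.

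(i) Monotonicity is clear, and $f=1/2$ gives $\Psi(0)=\ln2$. The rules form a weakly compact convex subset of $L^2$. On this set $\mu$ and $v$ are weakly continuous. The functional $h$ is concave and norm continuous, hence weakly upper semicontinuous. Passing to weak limits shows that the supremum defining $\Psi$ is attained and that $\Psi$ is left-continuous.

Let $f$ be feasible with $h(f)>b\ge0$. It is not an indicator, so by (2) a slight mixture with the matching $f_t$ is strictly feasible and still has entropy above $b$. In particular $a<\kappa$. Approximation in $L^2$ makes the rule continuous. Conversely, if $a<\kappa$, some rule is strictly feasible, and a slight mixture with $1/2$ has positive entropy.

(ii) For $a>0$, a nonzero rule is feasible exactly when $E[\mathcal L_uf]\ge a$ for some $u>0$. For fixed $u$ this constraint is linear. The minimax theorem and the identity $\max_x(H(x)+xy)=\ln(1+e^y)$ give the formula. For an optimal $f$ and a corresponding $u$, strict Jensen's inequality gives
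$$h(f)+a\le E\ln(1+e^{\mathcal L_u})<\ln(1+Ee^{\mathcal L_u})=\ln2.$$

(iii) By (2), $\kappa$ is the supremum of $\mu(f_t)^2/(2v(f_t))$. This ratio tends to $0$ as $t\to\pm\infty$, so the supremum is attained. Now
$$\mu(f_t)=E[\sigma\varphi(t\sigma)]\le\sqrt{2\kappa_0}\,E\big[\sigma\sqrt{\Phi(-t\sigma)}\big]\le\sqrt{2\kappa_0\,v(f_t)}.$$
The maximizer $z$ defining $\kappa_0$ is unique and positive. Indeed, the logarithmic derivative $\varphi(z)/\Phi(-z)-2z$ is positive at $0$ and strictly decreasing. Equality above thus holds exactly when $t\sigma=z$ almost surely. ■

### Proof of Lemma 4.1

Let $G_j$ be the columns and put $W=\langle\lambda,G_j\rangle$. We have $E[W^2]\ge\sigma_0^2\|\lambda\|_2^2/2$ and $E[W^4]\le3\|\lambda\|_2^4$. By Hölder's inequality, $E[W_+]=E|W|/2\ge2c\|\lambda\|_2$ for some $c>0$. Define
$$D(\lambda)=\sum_j\big(E\langle\lambda,G_j\rangle_+-\langle\lambda,G_j\rangle_+\big).$$
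For $\|T\|_2\le cm$, the minimax theorem gives
$$\min_{w\in[0,1]^m}\|Gw-T\|_\infty=\max_{\|\lambda\|_1\le1}\Big(\langle\lambda,T\rangle-\sum_j\langle\lambda,G_j\rangle_+\Big)\le\max_{\|\lambda\|_1\le1}\big(D(\lambda)-cm\|\lambda\|_2\big).\tag{3}$$

Let $\Gamma=\sum_j\epsilon_jG_j$, with independent random signs $\epsilon_j$. For a symmetric compact set $K$, symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12] give
$$E\max_{\lambda\in K}D(\lambda)\le4E\max_{\lambda\in K}\langle\lambda,\Gamma\rangle.$$

For the $\ell_1$ ball, the right side is $O(\sqrt{m\ln(2N)})$ by Hoeffding's inequality. Independent random rounding shows that every $w$ has a rounding with error of the same order. This proves (i).

For the $\ell_2$ ball, the right side is at most $4\sqrt{Nm}$. By Markov's inequality and homogeneity, (3) is zero for all $T$, except with probability $O(\sqrt{N/m})$. By [17] and [14], for any matrix with $N$ rows and entries in $[-1,1]$, every $w\in[0,1]^m$ has a rounding with $\|G(w-\mathbf 1_R)\|_\infty=O(\sqrt N)$. This proves (ii). ■

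### Proof of Lemma 4.2

Given $q_j=t$, the entry $g_{ij}$ has a density $\psi_t$ that is continuous almost everywhere. Let $\psi_t^\zeta(y)$ be its essential infimum on $(y-\zeta,y+\zeta)$, and put $\theta(t)=\int\psi_t^\zeta$. As $\zeta\downarrow0$, $\theta(t)$ increases to $1$. Fix $\zeta$ with $E[\theta(Q)]\ge1-\eta$.

Let $\Xi$ be $N(0,r^2)$ conditioned on $|\Xi|<\zeta$. The convolution of $\psi_t^\zeta$ with the law of $\Xi$ is at most $\psi_t$ almost everywhere. We can therefore generate the entry as $\tilde g+B\Xi$, with $\Xi$ independent of $(q,\tilde g,B)$, as follows. With probability $\theta(t)$, set $B=1$ and draw $\tilde g$ from $\psi_t^\zeta/\theta(t)$. Otherwise set $B=0$ and draw $\tilde g$ from the normalized difference of $\psi_t$ and the convolution.

In both cases $|\tilde g|\le1$. The mean and variance follow because $\Xi$ is symmetric and has variance at most $r^2$. Removing the conditioning on all the $\Xi$ costs at most $2kd\,e^{-\zeta^2/(2r^2)}=o(1)$ in total variation. ■

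### Proof of Lemma 4.3

Abbreviate $\mu=\mu(f)$, $v=v(f)$, $h=h(f)$ and $U=d/\sqrt k$. Fix $\tau$ with $\sqrt{2av}<\tau<\mu$, and put $\Delta=(\mu-\tau)/2$. Split the dimensions into $J_0,J_1,J_2$ with $|J_1|=|J_2|=m=\lfloor\varepsilon d\rfloor$. Constants $C'$ below do not depend on $\varepsilon$.

*The main block.* Put $y_j=k^{-1/2}\sum_{i\le k}\tilde g_{ij}$. The pairs $(q_j,y_j)$ are i.i.d. and converge in law to $(Q,Y)$, and $E[y_j^2]\le1$. Put each $j\in J_0$ into $S_0$ independently with probability $f(q_j,y_j)$.

For $i\le k$, the score $\tilde s_i(S_0)$ is a sum of i.i.d. terms and has variance at most $d$. By symmetry among the rows, its mean is
$$\ell=|J_0|\,E[y_1f(q_1,y_1)]/\sqrt k=\big((1-2\varepsilon)\mu+o(1)\big)U.$$

For $i>k$, the score $s_i(S_0)$ is a sum of at most $d$ i.i.d. centered terms in $[-1,1]$, each of variance $v+o(1)$. Put $T_i=(s_i(S_0)-\tau U)_+$ and $\theta=\tau/(v\sqrt k)$. Since $\theta\to0$ and $x_+^2\le\theta^{-2}e^{\theta x}$,
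$$E[T_i^2]\le\theta^{-2}e^{-\theta\tau U+(v+o(1))d\theta^2/2}=\theta^{-2}e^{-(\tau^2/(2v)-o(1))d/k}\le\theta^{-2}\,\frac kn$$
for large $d$. The last step uses $\tau^2/(2v)>a$. Hence $E\|T\|_2^2=O(k^2)=o(d^2)$, and $\|T\|_2\le cm$ w.h.p.

*The unlisted points.* Let $R_1\subseteq J_1$ be the lexicographically first minimizer of $\max_{i>k}|s_i(R_1)+T_i|$, with $R_1=\emptyset$ if $n=k$. Apply Lemma 4.1(i) given $q$, and then Markov's inequality. Except with probability $\varepsilon^{1/4}+o(1)$, the minimum is at most $C\varepsilon^{-1/4}\sqrt{m\ln(2n)}\le C'\varepsilon^{1/4}U$. In that case
$$s_i(S_0\cup R_1)\le(\tau+C'\varepsilon^{1/4})U\quad(i>k).$$

*The listed points.* Given $q$, the set $R_1$ is independent of the entries $\tilde g_{ij}$ with $j\in J_1$. The vector $(\ell-\tilde s_i(S_0\cup R_1))_{i\le k}$ therefore has expected squared length $O(kd)=o(d^2)$. Let $R_2\subseteq J_2$ be the first minimizer of $\max_{i\le k}|\tilde s_i(S)-\ell|$, where $S=S_0\cup R_1\cup R_2$. By Lemma 4.1(ii), this minimum is at most $C\sqrt k$ w.h.p.

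Given $q$, the set $R_2$ is independent of the entries with $i>k$ and $j\in J_2$. By Hoeffding's inequality, w.h.p. all unlisted points satisfy $s_i(R_2)\le2\sqrt{m\ln n}\le C'\sqrt\varepsilon\,U$. For small $\varepsilon$, the set $S$ thus has both required properties, except with probability $\varepsilon^{1/4}+o(1)$.

*Counting.* Let $\pi(S_0)$ be the conditional probability of the chosen set, given $q$ and the matrix. Then $-\ln\pi(S_0)$ is a sum of $|J_0|$ i.i.d. terms with mean $h+o(1)$ and bounded variance. So $\pi(S_0)\le e^{-(h-2\varepsilon)d}$ w.h.p.

By Markov's inequality, with probability at least $1-2\varepsilon^{1/4}-o(1)$ the successful sets $S_0$ that obey this bound have total conditional probability at least $1/2$. There are then at least $\frac12e^{(h-2\varepsilon)d}$ of them. They give distinct sets $S$, because $S\cap J_0=S_0$. ■

### Proof of Lemma 4.4

Call an index a *hit* if it satisfies the condition of the lemma.

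*Step 1: weakly correlated pieces.* We use an energy increment argument. Start with any $P\subseteq\Omega$ with $|P|\ge|\Omega|/2$ and with the subspace $V=\{0\}$. Write $z^\perp$ for the component of $z$ orthogonal to $V$. Call $\omega,\omega'$ *correlated* if $|\langle z_\omega^\perp,z_{\omega'}^\perp\rangle|>d^{2/3}$.

If some $\omega\in P$ is correlated with more than a fraction $e^{-d^{1/10}}$ of $P$, replace $P$ by the set of these partners and add $z_\omega$ to $V$. For every remaining index, this raises $\|\mathrm{proj}_Vz_{\omega'}\|_2^2$ by more than $d^{1/3}$. The process therefore stops within $d^{2/3}$ steps, with $\dim V\le d^{2/3}$ and $|P|\ge e^{-d^{4/5}}|\Omega|$.

Next discard from $P$ the indices with $\|z_\omega^\perp\|_2<c\sqrt d$, where $c=c(\delta)$ is small. To count them, cover the ball of radius $\sqrt d$ in $V$ by $(3/c)^{\dim V}$ balls of radius $c\sqrt d$. Two such vectors whose projections lie in the same ball differ in at most $16c^2d$ coordinates. So there are at most $(3/c)^{d^{2/3}}e^{H(16c^2)d}\le e^{\delta d/2}$ such vectors. They account for at most $e^{-\delta d/2}|\Omega|\le|P|/2$ indices.

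Call what remains, together with its subspace $V$, a *piece*. At most a fraction $2e^{-d^{1/10}}$ of the pairs in a piece are correlated. Repeat the construction on the unused indices until the union $\Omega'$ of the pieces contains at least half of $\Omega$.

*Step 2: the common part.* For $\omega$ in a piece with subspace $V$, put $t_\omega=\langle\mathrm{proj}_Vz_\omega,\xi\rangle/\sqrt d$. This is centered normal with variance at most $1$. Let $u^2$ be the average of $t_\omega^2$ over $\Omega'$, with $u\ge0$.

Then $E[u^2]\le1$, and $E[e^{u^2/4}]\le\sqrt2$ by Jensen's inequality. Hence $u^2\le12\ln d$ except with probability $\sqrt2\,d^{-3}$. The integer $M^*=\lfloor\sqrt2u\rfloor+1$ is then at most $6\sqrt{\ln d}$, and at least half of $\Omega'$ satisfies $|t_\omega|\le M^*$.

*Step 3: one piece.* Fix a piece $P$ and an integer $1\le M\le6\sqrt{\ln d}$, and condition on $\mathrm{proj}_V\xi$. The variables $X_\omega=\langle z_\omega^\perp,\xi\rangle/\|z_\omega^\perp\|_2$ are standard normal. For pairs that are not correlated in the sense of Step 1, their correlation coefficient satisfies $|\rho|\le c^{-2}d^{-1/3}$.

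An index is a hit exactly when $X_\omega$ lies in a certain interval $I_\omega$ of length at least $w$. If $|t_\omega|\le M$, this interval lies in $[-x,x]$, where $x=(A+M+1)/c=O(\sqrt{\ln d})$. Its probability therefore satisfies
$$\pi_\omega\ge w\varphi(x)\ge d^{-K},\qquad K=K(\delta).\tag{4}$$
Define
$$W=\frac1{|P|}\sum_{\omega\in P,\ |t_\omega|\le M}\Big(\frac{\mathbf 1\{X_\omega\in I_\omega\}}{\pi_\omega}-1\Big).$$

Expand each summand as $\sum_{j\ge1}a_j(\omega)\chi_j(X_\omega)$ in orthonormal Hermite polynomials $\chi_j$. The coefficient $a_j(\omega)$ is an average of $\chi_j$ over $I_\omega$, so it is $O((\ln d)^{j/2})$ for fixed $j$. Also $\sum_ja_j(\omega)^2\le d^K$. Recall that $E[\chi_j(X_\omega)\chi_{j'}(X_{\omega'})]$ equals $\rho^j$ if $j=j'$, and $0$ otherwise.

Split $W=W_1+W_2$ into the degrees up to $J=\lceil3K\rceil+15$ and those above. For large $d$,
$$E[W_2^2]\le d^K\big((c^{-2}d^{-1/3})^{J+1}+2e^{-d^{1/10}}\big)\le d^{-5},$$
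$$E[W_1^2]\le O((\ln d)^J)\big(c^{-2}d^{-1/3}+2e^{-d^{1/10}}\big)\le d^{-1/4}.$$
The variable $W_1$ is a polynomial of degree at most $J$ in Gaussian variables. Hypercontractivity [10, Theorem 5.10] gives $E[W_1^{40}]\le C_J(E[W_1^2])^{20}=O(d^{-5})$. By Markov's inequality, $P[W<-1/8]\le d^{-4}$ for large $d$. The bound is uniform in the conditioning, so it also holds unconditionally.

*Step 4: all pieces.* For each $M$, the pieces with $W<-1/8$ cover at most one eighth of $\Omega'$, except with probability $8d^{-4}$. Take a union bound over $M$ and include the event of Step 2. The total failure probability is below $d^{-2}$.

Since always $W\ge-1$, the average of $W$ over the pieces, weighted by size, is then at least $-1/4$. Taking $M=M^*$ gives
$$\sum_{\omega\in\Omega',\ |t_\omega|\le M^*}\frac{\mathbf 1\{\omega\text{ is a hit}\}}{\pi_\omega}\ge\frac{|\Omega'|}2-\frac{|\Omega'|}4\ge\frac{|\Omega|}8.$$
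By (4), the number of hits is at least $w\,\varphi\big((A+\sqrt2u+2)/c\big)\,|\Omega|/8$. Since $A\ge1$, this is the claimed bound. ■

### Proof of Theorem 2.1(i)

By Lemma 2.3, choose a continuous strictly feasible $f$ with $h(f)=b+4\delta$ for some $\delta>0$. Apply Lemma 4.2 with $\eta=\delta/2$. By Hoeffding's inequality, w.h.p. each row of $B$ has at most $\delta d$ zeros. For small $\varepsilon<\delta/3$, Lemma 4.3 supplies a family $\Omega_0$ with $|\Omega_0|\ge e^{(b+3\delta)d}$. Condition on everything except the $\xi_{ij}$.

For $i=1,\dots,k$, let $\Omega_i$ consist of those $S\in\Omega_{i-1}$ with
$$2(k-i)\frac{r\sqrt d}k\le s_i(S)-\ell\le\big(2(k-i)+1\big)\frac{r\sqrt d}k.$$
This is the condition of Lemma 4.4 for the fresh vector $\xi=(\xi_{ij})_j$, with
$$w=\frac1k,\qquad z_S=(B_{ij}\mathbf 1\{j\in S\})_j,\qquad F_S=\frac{\tilde s_i(S)-\ell}r-\frac{2(k-i)\sqrt d}k.$$
We may take $A=2+Cr^{-1}\sqrt{k/d}$. Since $k=O(d/\ln d)$, we have $A^2=O(\sqrt{\ln d})$ and $kA^2=o(d)$.

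Each vector $z_S$ arises from at most $2^{\delta d}$ sets. The lemma therefore applies whenever $|\Omega_{i-1}|\ge e^{2\delta d}$. Let $u_i$ be the variable it provides, and set $u_i=0$ if it does not apply.

The probability that some application fails is at most $kd^{-2}$. By Markov's inequality, $\sum_iu_i^2\le\sqrt{kd}=o(d)$ w.h.p. On these events, induction on $i$ gives
$$\ln|\Omega_i|\ge(b+3\delta)d-k\ln k-C(\delta)\big(kA^2+\sqrt{kd}\big)\ge2\delta d.$$

Thus $\Omega_k$ is nonempty. Each of its members satisfies $\ell+2r\sqrt d\ge s_1>\dots>s_k\ge\ell$, and its other scores are at most $\ell-\Delta d/\sqrt k$. The success probability is at least $1-2\varepsilon^{1/4}-o(1)$, and $\varepsilon$ is arbitrarily small. ■

### Proof of Theorem 2.1(ii)

By exchangeability of the points, a fixed $S$ produces the list with probability at most $(k/n)^k/k!$. Also $\ln k!=(b+o(1))d$. If $a=0$, the hypothesis says $b>\ln2$, and a union bound finishes the proof.

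Let $a>0$. By left-continuity, choose $0<a''<a'<a$ such that $a''>\kappa$ or $\Psi(a'')<b$. Choose $0<\alpha<1/2$ with $H(\alpha)<a$. There are at most $e^{H(\alpha)d}$ sets with $|S|<\alpha d$, so w.h.p. none of them produces the list.

*Large sets must favor the listed points.* For $|S|\ge\alpha d$, put $V_S=\sum_{j\in S}\sigma(q_j)^2\ge\sigma_0^2\alpha d$. We use Kolmogorov's exponential lower bound [12, Lemma 8.1]. It states that a sum of independent centered terms in $[-1,1]$, with total variance $V$, exceeds $x\sqrt V$ with probability at least $e^{-(1+o(1))x^2/2}$, uniformly as $x\to\infty$ and $x/\sqrt V\to0$.

Apply it given $q$, with $x=\sqrt{2a'd/k}$. The probability that no unlisted score exceeds $x\sqrt{V_S}$ is at most
$$\exp\big(-(n-k)e^{-(a'+o(1))d/k}\big)\le\exp\big(-\tfrac k2e^{(a-a'-o(1))d/k}\big)\le e^{-d},$$
because $d/k\to\infty$. We can thus take a union bound over all $S$. W.h.p., every set that produces the list has all $k$ listed scores above $x\sqrt{V_S}$. With $y_j=k^{-1/2}\sum_{i\le k}g_{ij}$, it then belongs to
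$$\mathcal S=\Big\{S:\ |S|\ge\alpha d,\ \sum_{j\in S}y_j\ge\sqrt{2a'd\,V_S}\Big\}.$$

*Few sets do so.* The empirical law of the pairs $(q_j,y_j)$ converges weakly, in probability, to the law of $(Q,Y)$. Its second moment is bounded in expectation, so it also converges in the Wasserstein-1 distance. Hence w.h.p. a uniformly random index $I\in\{1,\dots,d\}$ can be coupled with $(Q,Y)$ so that $E|q_I-Q|+E|y_I-Y|=o(1)$.

Divide $\mathcal S$ into at most $d+1$ classes according to $\lfloor V_S\rfloor$. For a nonempty class, let $w_j$ be the fraction of its sets that contain $j$. Put $\bar v=\frac1d\sum_j\sigma(q_j)^2w_j\ge\sigma_0^2\alpha$ and $f=E[w_I\mid Q,Y]$. By the coupling, the uniform continuity of $\sigma$ and the concavity of $H$,
$$v(f)=\bar v+o(1),\qquad\mu(f)\ge\sqrt{2a'(\bar v-1/d)}-o(1),\qquad h(f)\ge\frac1d\sum_jH(w_j).$$
So $f$ is feasible for $a''$, and $v(f)>0$. This is impossible if $a''>\kappa$, and in that case $\mathcal S$ is empty. Otherwise, subadditivity of entropy bounds the size of the class by $\exp(\sum_jH(w_j))\le e^{d\Psi(a'')}$.

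*The order.* The family $\mathcal S$ does not change when the first $k$ rows are permuted. Given $\mathcal S$, each member therefore orders these rows correctly with probability $1/k!$. The list is producible with probability at most
$$o(1)+(d+1)\,e^{d\Psi(a'')}/k!=o(1).\qquad■$$

### Proof of Theorem 2.2

We have $\beta_k>0$ because $\Lambda_t(\theta)=O(\theta^2)$ and $P[\bar g_1>0]>0$. The variable $\mathcal R=\exp\big(k(\theta\bar g_1-\Lambda_{q_1}(\theta))\big)$ has mean $1$, and $(\ln\mathcal R)_+\le\mathcal R/e$. This gives $\beta_k\le1/(ek)$. Write $\Lambda_S=\sum_{j\in S}\Lambda_{q_j}$.

*The case $\beta<\beta_k$.* Choose $\theta>0$ for which the expectation defining $\beta_k$ exceeds $\beta$. From the first $\lfloor(1-\varepsilon)d\rfloor$ dimensions, put into $S$ those with $\theta\bar g_j>\Lambda_{q_j}(\theta)$. From the remaining dimensions, take those with $g_{1j}>\dots>g_{kj}$.

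By the law of large numbers, $s_1(S)/d,\dots,s_k(S)/d$ converge in probability to strictly decreasing limits. For small $\varepsilon$ there is also $\delta>0$ with $\theta s_k(S)-\Lambda_S(\theta)\ge(\beta+\delta)d$ w.h.p. Given $q$, the other rows are independent of $S$ and of $s_k(S)$. By Chernoff's bound, each of them reaches $s_k(S)$ with conditional probability at most $e^{-(\beta+\delta)d}$. A union bound completes this case.

*The case $\beta>\beta_k$.* Choose $0<\alpha<1/2$ with $H(\alpha)<k\beta$. Counting excludes the sets with $|S|<\alpha d$, as before. For the other sets put $t_S=\sum_{j\in S}\bar g_j$. A set cannot produce the list if an unlisted score exceeds $t_S$.

As $\Theta\to\infty$, the bounded variable $\Lambda'_{q_1}(\Theta)-\bar g_1$ increases to a limit $D$. This limit is positive almost surely, since the entries have densities. Choose $\gamma>0$ with $P[D<\gamma]\le\alpha/4$. Then choose $\Theta$ so that the variable is within $\gamma\alpha/8$ of $D$ in $L^1$.

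By the law of large numbers, w.h.p. all sets with $|S|\ge\alpha d$ satisfy $\Lambda_S'(\Theta)\ge t_S+\gamma\alpha d/4$. W.h.p. we also have, for all $S$ and all $\theta\in[0,\Theta]$,
$$\theta t_S-\Lambda_S(\theta)\le\sum_{j=1}^d(\theta\bar g_j-\Lambda_{q_j}(\theta))_+\le(\beta_k+o(1))d.$$
This is uniform in $\theta$ because the summands are 2-Lipschitz in $\theta$.

Condition on $q$ and the first $k$ rows, and fix $S$ and $i>k$. If $t_S<-d^{3/4}$, Chebyshev's inequality gives $P[s_i(S)>t_S]\ge1/2$. Otherwise choose $\theta\in[0,\Theta]$ with $\Lambda_S'(\theta)=t_S+d^{3/4}$. Under the law tilted by $e^{\theta s_i(S)-\Lambda_S(\theta)}$, the score lies in $(t_S,t_S+2d^{3/4})$ with probability at least $1/2$. In both cases
$$P[s_i(S)>t_S]\ge e^{-(\beta_k+o(1))d}.$$
The probability that no unlisted score exceeds $t_S$ is therefore at most $\exp(-e^{(\beta-\beta_k-o(1))d})$. A union bound over the $2^d$ sets finishes the proof. ■
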